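# The Query Complexity of Pure Adaptive Search in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pure adaptive search solves an $n$-dimensional convex program in $O(n)$ iterations per digit of accuracy, but every iteration calls for a fresh uniform point in a new level set. We determine the worst case cost of these points up to logarithmic factors. Suppose that the feasible region lies between known balls of radii $1$ and $R$, that the objective takes values in $[0,1]$, and that we may only ask whether a point belongs to a level set. We show that the whole search, down to any target at least $\varepsilon$ above the minimum, can be generated within total variation $\delta$ using an expected $n^3\,\mathrm{polylog}(nR/\varepsilon\delta)$ queries. A reduction from isotropic rounding shows that the exponent 3 is optimal. The upper bound relies on the logarithmic Brunn–Minkowski inequality for centered bodies, proved in a recent preprint of Liu, Sun and Xiong.

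---

Patel, Smith and Zabinsky [1988] introduced pure adaptive search, which draws each point uniformly from the feasible points at least as good as the last one. They proved that its iteration count on convex programs is at most linear in the dimension, and Zabinsky and Smith [1992] extended this to Lipschitz programs. The first paper also named the obstacle to using the method: one needs a single point in each of many regions, whereas random walks are efficient at producing many points in one region. Reaume, Romeijn and Smith [2001] gave a polynomial implementation by Markov chains. Bertsimas and Vempala [2004] and Kalai and Vempala [2006] developed related optimization methods.

The obstacle can now be measured. Once a convex body has been rounded, that is, put in nearly isotropic position, a walk from a warm start mixes in $\tilde O(n^2)$ membership queries. Liu, Peng, Stepin and Tang [2026] proved that rounding takes $\tilde\Theta(n^3)$ queries. Rounding every level set by their method therefore costs $\tilde O(n^4)$. Even one rounding at each of the $\sqrt n$ temperatures of an annealing schedule costs $\tilde O(n^{7/2})$.

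In this paper we show that, in the worst case, the change of region costs only logarithmic factors. Under the assumptions of Section 1, the entire search can be simulated with $\tilde O(n^3)$ level set queries. This is the price of rounding one body, and it amounts to $\tilde O(n^2)$ for each iteration in the linear bound. The guarantee is in total variation for the joint law of all the iterates, and it needs no smoothness or conditioning of the level sets. We also show that $\Omega(n^3/\log^2 n)$ queries are necessary.

The algorithm never rounds a level set. It starts from a crude metric and shrinks it along boundary normals met by a billiard. Three facts make this work. Boundary normals cannot shrink the metric too far (Section 2). The billiard forgets its starting point quickly, even with noisy collisions (Section 3). Finally, a noisy collision is cheap whenever its normal is predictable, so the expensive collisions are those that improve the metric (Section 4).

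## 1. Pure Adaptive Search and Its Cost

We study the program
$$\min f(x)\quad\text{subject to } x\in S. \tag{P}$$
Here $S\subset\mathbb R^n$ is compact and convex, and lies between the balls of radii $1$ and $R$ about the origin. The function $f:S\to[0,1]$ is convex and continuous, with minimum $y_*$. Write $S(y)=\{x\in S:f(x)\le y\}$ and $V(y)=\operatorname{vol}S(y)$. A *query* $(x,y)$ reveals whether $x\in S(y)$. We are given $R$, $\varepsilon$, $\delta$ and a target $\bar y$ with $y_*+\varepsilon\le\bar y\le1$. Real arithmetic is allowed, and only queries are counted.

**Pure Adaptive Search.**

Step 0. Put $k=0$ and $Y_0=1$.

Step 1. Given the past, draw $X_{k+1}$ uniformly from $S(Y_k)$ and put $Y_{k+1}=f(X_{k+1})$.

Step 2. Stop if $Y_{k+1}\le\bar y$. Otherwise increase $k$ and repeat Step 1.

By the Brunn–Minkowski inequality $V^{1/n}$ is concave on $[y_*,\infty)$, so
$$V(y')/V(y)\le\big((y'-y_*)/(y-y_*)\big)^n\qquad(y_*<y\le y'). \tag{1}$$
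In particular $V$ is continuous above $y_*$. Until the target is passed, the numbers $\ln(V(1)/V(Y_k))$ are therefore the points of a unit rate Poisson process.

Let $\Lambda=C_0+\ln(nR/\varepsilon\delta)$. The notation $\tilde O$ hides powers of $\Lambda$, and $C$ denotes a constant that may change from line to line. A quantity is *polynomial* if it is at most $e^{O(\Lambda)}$. It is *negligible* if it can be made smaller than $e^{-C\Lambda}$, for any prescribed $C$, by adjusting constants in the algorithm. Each such constant is fixed after the polynomials it has to overcome, and $C_0$ is fixed last. *With high probability* means outside an event of negligible probability.

We use three standard facts about log-concave laws (Lovász and Vempala [2007]). An isotropic convex body in $\mathbb R^d$ lies between the balls of radii $1$ and $d+1$. A halfspace through the centroid has probability at least $1/e$. A seminorm of a log-concave vector has comparable moments, and with high probability it is at most $C\Lambda$ times its mean.

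## 2. A Bound on Boundary Normals

Let $K\subset\mathbb R^d$ be a convex body with centroid $\bar x$, covariance matrix $\Sigma$ and support function $h_K$. Let $\sigma$ be its surface area measure on the sphere, divided by $\operatorname{vol}K$. The *slack* of a point $c$ at the unit normal $\nu$ is $s_\nu(c)=h_K(\nu)-\nu\cdot c$. For $c\in K$, the *cone measure* $s_\nu(c)\,\sigma(d\nu)/d$ is a probability measure.

We need the following theorem of Liu, Sun and Xiong [2026], which extends the symmetric case (OpenAI [2026]).

**Centered logarithmic Brunn–Minkowski inequality.** If the convex bodies $K$ and $K'$ have their centroids at the origin and $0<t<1$, then
$$\operatorname{vol}\{x: x\cdot\nu\le h_K(\nu)^{1-t}h_{K'}(\nu)^t\text{ for all }\nu\}\ \ge\ (\operatorname{vol}K)^{1-t}(\operatorname{vol}K')^t .$$

**Theorem 2.1:** There is an absolute constant $C$ such that every convex body satisfies
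$$\int\frac{\nu\nu^{T}}{s_\nu(\bar x)}\,\sigma(d\nu)\ \preceq\ C\,\Sigma^{-1}.$$

**Proof:** The statement is affinely invariant, so let $\bar x=0$ and $\Sigma=I$. Put $a=\nu/h_K(\nu)$, and let $E$ denote expectation under the cone measure. Then $|a|\le1$ and $Ea=0$, and the left side is $d\,E\,aa^T$.

For centered $K'$, the inequality above and Minkowski's first inequality give $E(h_{K'}/h_K)^t\ge(\operatorname{vol}K'/\operatorname{vol}K)^{t/d}$. Letting $t\to0$,
$$d\,E\ln(h_{K'}/h_K)\ge\ln(\operatorname{vol}K'/\operatorname{vol}K).$$
For a unit vector $z$, let $m_z$ be the centroid of $K\cap\{z\cdot x\ge0\}$, and let $K'$ be this set translated by $-m_z$. Then $h_{K'}/h_K\le1-a\cdot m_z$ and $\operatorname{vol}K'\ge\operatorname{vol}K/e$. Since $Ea=0$,
$$d\,E\big[-\ln(1-a\cdot m_z)-a\cdot m_z\big]\le1 .$$
The Cauchy–Schwarz inequality gives $|m_z|\le\sqrt e$, and $-\ln(1-t)-t\ge t^2/6$ on $[-2,1)$. Hence $d\,E(a\cdot m_z)^2\le6$.

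Finally, $z\cdot m_z$ is at least the mean of $(z\cdot x)_+$ over $K$, which is at least an absolute constant $c_0>0$. So the closed convex hull of the points $m_z$ contains the ball of radius $c_0$. The convex function $m\mapsto d\,E(a\cdot m)^2$ is at most 6 on that ball. ∎

The matrix in Theorem 2.1 defines the ellipsoid of Lutwak, Yang and Zhang [2000], who proved the lower bound $\Sigma^{-1}/(d+2)$. The theorem says that a metric built from about $d$ typical normals is still at least as wide as the covariance, up to a constant, in every direction.

## 3. A Billiard With Noisy Collisions

In this section $\Sigma\preceq I$, the dimension $d$ is polynomial, and $K$ contains a ball of inverse polynomial radius about the origin. Let $G$ be the gauge of $K$. Its gradient, defined almost everywhere, is $a=\nu/s_\nu(0)$, where $\nu$ is the normal to $K$ at $x/G(x)$. Since $K$ has diameter at most $2(d+1)$, we have $|a|\ge1/(4d)$.

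Put $U=\kappa(G-1)_+$ for a large polynomial $\kappa$, and let $\pi$ have density proportional to $e^{-U}$. Then $\pi(K^c)\le2d/\kappa$, and $E_\pi U$ is negligible. So is the distance from $\pi$ to the uniform law on $K$, both in total variation and in the Wasserstein metric $W_2$. Call a law *warm* if it is at most a polynomial multiple of $\pi$.

A *flight* draws a velocity $v\sim N(0,I)$ and lasts for an independent exponential time $\tau$ of mean 1. The point moves in straight lines and collides at rate $(v\cdot\nabla U)_+$. This is the clock of the bouncy particle sampler (Bouchard-Côté, Vollmer and Doucet [2018]), but the collision rule is different.

**Collision.**

Step 1. Put $\xi=\nu\cdot v$ and $\lambda^2=\Lambda^7d/(a\cdot v)$.

Step 2. Draw $w=\lambda a+Z$ with $Z\sim N(0,I)$. Independently draw $r$ with the Rayleigh density $re^{-r^2/2}$.

Step 3. Replace $v$ by $v\cos\theta-w\sin\theta$, where $\theta\in(0,\pi/2)$ makes the new normal component equal to $-r$. In the exceptional case $\nu\cdot w\le r$, put $\theta=0$ and simply reset the normal component to $-r$.

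The angle depends only on normal components. The tangential part of a Gaussian velocity therefore stays Gaussian, and the rule carries the measure $(\nu\cdot v)_+N(0,I)$ to $(\nu\cdot v)_-N(0,I)$. This is the balance condition that makes $\pi\otimes N(0,I)$ invariant. In equilibrium, collisions with given normal and normal speed occur at rate
$$q\,\xi\varphi(\xi)\,d\xi\,\sigma(d\nu),\qquad q=\kappa\,\pi(K^c)/d\le2, \tag{2}$$
where $\varphi$ is the standard normal density. The total rate is polynomial, with a bound independent of $\kappa$.

Let $W$ be the product of $1/\cos\theta$ over the collisions so far in the flight. At a collision, $Wv$ changes by
$$-W\big[(\xi+r/\cos\theta)\,\nu+\tan\theta\;Z^\perp\big]. \tag{3}$$
Here $W$ is the value before the collision, and the tangential part $Z^\perp$ of $Z$ is independent of $\theta$.

**Lemma 3.1:** With high probability, a flight from a warm law has no exceptional collision and satisfies
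$$\sum_{\text{collisions}}(\xi+r)/|a|\le Cd\Lambda^2,\qquad W\le1+C\Lambda^{-4}.$$

**Proof:** It suffices to treat a start from $\pi$. By (2) and a union bound, the following hold with high probability. The duration is at most $C\Lambda$. At every collision, $\xi$, $r$ and $|\nu\cdot Z|$ are at most $C\sqrt\Lambda$. At both ends of every straight segment, $|x|\le Cd$, $|v|^2\le Cd\Lambda$ and $|x\cdot v|\le Cd\Lambda$.

Then $\lambda^2|a|^2=\Lambda^7d|a|/\xi\ge\Lambda^6$. So no collision is exceptional, $\sin\theta\le2(\xi+r)/(\lambda|a|)$, and
$$-\ln\cos\theta\le\sin^2\theta\le\frac{C}{d\Lambda^6}\cdot\frac{\xi+r}{|a|}. \tag{4}$$

Follow $Wv\cdot x$ until the flight ends or $W$ first exceeds 2. Up to then $W\le4$, and free motion adds at most $Cd\Lambda^2$. Collisions occur outside $K$, where $\nu\cdot x\ge1/|a|$, so the first term of (3) subtracts at least $(\xi+r)/|a|$.

The second terms form a martingale with conditionally Gaussian increments. Its total variance is at most $Cd^2$, because $\sum\tan^2\theta\le W^2$, so with high probability it stays below $Cd\sqrt\Lambda$. This gives the first bound up to the stopping time. Now (4) gives the second bound, and shows that $W$ never reaches 2. ∎

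A *run* from $X$ first moves $X$ to a uniform point within distance $1/\mathrm{Lip}(U)$, and then performs $C\Lambda^4$ flights. We need the end of a run to be nearly independent of its start. An $L^2$ estimate, such as that of Eberle and Lörler [2024] for reflected dynamics, loses a factor of $d$ when applied to a known starting point. We therefore work with entropy. The device of pairing the velocity with an optimal transport displacement comes from work of Lu [2026] on Langevin dynamics.

**Theorem 3.2:** Let $X$ be uniform on $K$ and let $X'$ be the end of a run from $X$. Then $(X,X')$ is within negligible total variation of two independent uniform points.

**Proof:** For a random pair $(\omega,x)$, let $D(x|\omega)$ be the expected relative entropy of the conditional law of $x$ with respect to $\pi$. Define $D(x,v|\omega)$ in the same way with respect to $\pi\otimes N(0,I)$. If one joint law is at most $1+\eta$ times another, where $\eta\le1/2$, their entropies $D'$ and $D$ satisfy
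$$D'\le(1+\eta)D+C\eta\ln(1/\eta). \tag{5}$$
Indeed, the first law is the second conditioned on an auxiliary event of probability $1/(1+\eta)$, and revealing that event raises $D$ by at most its binary entropy.

*One flight.* Suppose the unconditional law of the starting point is warm and $D=D(x|\omega)$ is polynomial. Kill the flight just before any collision that would violate the bound on $W$ in Lemma 3.1. This has negligible probability, and the decision does not involve $Z^\perp$. Let $\tilde E$ refer to the law of $(\omega,x,v)$ at time $\tau$, restricted to surviving flights and reweighted in proportion to $W$. Under this law write
$$D_x=D(x|\omega),\qquad D_v=D(x,v|\omega)-D_x,$$
and let $\rho_\omega$ be the conditional density of $x$.

Let $T=T_\omega$ be the Brenier map from $\rho_\omega$ to the uniform law on $K$. It is the gradient of a convex function, and it can be defined on all of $\mathbb R^d$ with values in $K$. It satisfies $\det\nabla T=\rho_\omega\operatorname{vol}K$ almost surely (McCann [1997]). Put $u(x)=x-T(x)$. At a collision $a\cdot x\ge1\ge a\cdot T(x)$, so $\nu\cdot u\ge0$.

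By (3), collisions cannot increase the expectation of $Wv\cdot u(x)$, which is zero at the start. Between collisions its derivative is $Wv^T(I-\nabla T)v$. Since $\tau$ is exponential, the expected integral of this derivative equals its expected value at time $\tau$. Killed flights contribute a negligible amount, because all moments involved are polynomial. Thus
$$\tilde E\,v\cdot u\le\tilde E\,v^T(I-\nabla T)v+\text{negligible}. \tag{6}$$
If $T$ is not smooth, apply the argument to its mollifications. These take values in $K$, and their derivatives are positive semidefinite and converge almost everywhere. Fatou's lemma then gives (6).

For positive definite $A$, the Gaussian mean of $\exp(v^T(I-A)v/2)$ is $(\det A)^{-1/2}$. The variational formula for entropy, applied given $(\omega,x)$, therefore yields
$$\tilde E\,v^T(I-\nabla T)v\le2D_v-\tilde E\ln(\rho_\omega\operatorname{vol}K)\le2D_v-D_x+\text{negligible}.$$
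The same formula gives $|\tilde E\,v\cdot u|\le(2D_v\,\tilde E|u|^2)^{1/2}$. By Lemma A.1 in the Appendix, $\tilde E|u|^2\le C\Lambda^2D_x+\text{negligible}$. Substituting in (6), we get $D_x\le C\Lambda^2D_v+\text{negligible}$. Equivalently,
$$D_x\le\big(1-1/(C\Lambda^2)\big)(D_x+D_v)+\text{negligible}.$$

Without killing or reweighting, invariance gives $D(x,v|\omega)\le D$ at time $\tau$. Apply (5) twice with $\eta=C\Lambda^{-4}$, once to introduce the weight and once to remove it. Conditioned on survival, the endpoint is again warm, and its entropy is at most
$$\big(1-1/(C\Lambda^2)\big)D+\Lambda^{-3}.$$

*Many flights.* After $C\Lambda^3$ flights the entropy is at most $C/\Lambda$. By Pinsker's inequality, the conditional law given $\omega$ is then at expected total variation at most $1/4$ from $\pi$.

Now take $\omega=X$. After the initial displacement, and at all later times, the conditional laws $\mu_\omega$ are at most $e^{O(d\Lambda)}\pi$ and their average is at most $6\pi$. Let $\alpha_\omega$ be the total variation between $\mu_\omega$ and $\pi$. Suppose that $\alpha=E\alpha_\omega$ still exceeds the prescribed inverse polynomial tolerance. Reweight $\omega$ by $\alpha_\omega/\alpha$, and consider the two families $(\mu_\omega-\pi)_\pm/\alpha_\omega$. Each has a warm average and polynomial entropy. After $C\Lambda^3$ further flights both are within $1/4$ of $\pi$ on average, so $\alpha$ has been halved. Repeating this $O(\Lambda)$ times proves the theorem. ∎

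## 4. Sampling Without Rounding

We now drop the assumption $\Sigma\preceq I$ and suppose that $K$ is given by a membership oracle. A positive definite matrix $B$ and a point $c$ form an *$L$-frame* for $K$, where $L\ge1$, if the following hold.

(i) $\Sigma\preceq B/4$.

(ii) Outside a set of normals of negligible $\sigma$-measure, $s_\nu(\bar x)\le6s_\nu(c)$ and $(\nu^TB\nu)^{1/2}\le Ls_\nu(c)$.

(iii) $\|B\|$ is polynomial, and $K$ contains a ball of inverse polynomial radius about $c$.

We will only have $L=\tilde O(\sqrt d)$. A run in the metric $B$ may then have $d^{3/2}$ collisions, and computing every normal would cost $d^{5/2}$ queries. The collision rule lets us avoid this, because it uses the vector $a$ only through a few inner products and the noisy copy $w$.

Fix a polynomial integer $N$ and a matrix $H$ with $\Sigma\preceq H\preceq B$. Use coordinates in which $H=I$ and $c=0$, so that Section 3 applies. By Lemma A.2, $\tilde O(1)$ queries suffice to draw a collision time, to draw $\theta$ given $w$, or to read an inner product $a\cdot z$ with negligible error.

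During a run we keep a list of recorded vectors, initially empty. Let $\Pi$ be the projection onto the orthogonal complement of their span.

**Drawing $w$.**

Step 1. From $C\Lambda$ readings $a\cdot\Pi z$ with Gaussian $z$, compute $\hat c$ within a factor 2 of $1+\lambda^2|\Pi a|^2$.

Step 2. If $\hat c\ge8$, then with probability $\min\{1,\hat c/(dN)\}$ read all coordinates of $a$. Call the result $\hat a$, record $b=\lambda\hat a/\sqrt{\hat c}$, and return $\lambda\hat a+Z$.

Step 3. If nothing was returned, put $\ell=\lceil C\Lambda\hat c\rceil$ and $\mu=\lambda\Pi a/\sqrt\ell$. Propose standard Gaussian vectors $z$, accepting each with probability $\min\{1,e^{\mu\cdot z-1}\}$, until $\ell$ have been accepted. Divide their sum by $\sqrt\ell$, add $\lambda(I-\Pi)a$, and return the result.

Let $k$ be the number of vectors recorded in the run, and put $Q=\sum bb^T$ and $\Delta=Q(I+Q)^{-1}$.

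**Lemma 4.1:** For a uniform starting point, this procedure simulates a run within negligible total variation. Apart from an event of negligible probability,

(a) its expected cost is $\tilde O\big(dL+d(L+N)\,Ek\big)$ queries;

(b) $\operatorname{tr}\Delta\ge k/(C\Lambda)$.

Moreover,

(c) $E\Delta\preceq(C\Lambda^{11}/N)\,\Sigma^{-1}$.

**Proof:** In Step 3, $|\mu|^2\le2/(C\Lambda)$, so the truncation of the acceptance probability is negligible. The accepted vectors have law $N(\mu,I)$ and the output has law $N(\lambda a,I)$, up to negligible error. By (2), every $\lambda$ is polynomial with high probability. Errors in the readings therefore change the acceptance probabilities and Gaussian means negligibly. All this holds given the entire past, so the list affects only the cost.

(a) The starting law is at most $6\pi$. By (2), with high probability every collision has a normal satisfying (ii), and so $|a|\le L$. Lemma 3.1 then bounds the sum of the independent Rayleigh variables $r$ by $\tilde O(dL)$. Hence there are $\tilde O(dL)$ collisions with high probability.

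Each collision needs at most $k$ readings for $(I-\Pi)a$, and each recording needs $d$ readings. The expected cost of the proposals in Step 3 is $\tilde O(1)$ plus $\tilde O(dN)$ times the probability of recording at that collision. Summing gives (a).

(b) A recorded vector has $|\Pi b|^2\ge1/4$, so it multiplies $\det(I+Q)$ by at least $5/4$. The eigenvalues $t$ of $Q$ are polynomial, and therefore satisfy $t/(1+t)\ge\ln(1+t)/(C\Lambda)$.

(c) A collision contributes at most $\lambda^2\hat a\hat a^T/(dN)$ to $Q$ in conditional expectation. We have $\hat a\hat a^T\preceq2aa^T$ up to a negligible error, and
$$\lambda^2aa^T=\Lambda^7d\,\nu\nu^T/(\xi\,s_\nu(c)).$$
Integrate against (2) over the normals satisfying (ii), for an expected time $C\Lambda^4$. By Theorem 2.1, the total contribution to $EQ$ is at most $(C\Lambda^{11}/N)\Sigma^{-1}$. Now use $\Delta\preceq Q$, or $\Delta\preceq I$ on the events of negligible probability. The negligible terms are absorbed because $\Sigma^{-1}\succeq I$. ∎

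**Theorem 4.2:** Suppose we are given an $L$-frame for $K$ and one uniform point independent of it, with $d$, $L$ and $N$ polynomial. Then $N+1$ independent uniform points of $K$ can be generated within negligible total variation. Apart from an event of negligible probability, the expected number of queries is $\tilde O\big(d^2(L+N)+dLN\big)$.

**Proof:** Start with $H=B$, put $\gamma=\Lambda^{-12}$, and repeat the following $N$ times. Output the current point and make two independent runs from it. The end of the first run becomes the current point, and its other data are discarded. The second run supplies $\Delta$. In the current coordinates, replace $H^{-1}=I$ by $I+\gamma\Delta$. At the end, output the last point as well.

While $\Sigma\preceq H$, Theorem 3.2 lets us regard each new point as uniform and independent of everything retained, including the new $H$.

We check that $\Sigma\preceq H$ persists. In coordinates where $\Sigma=I$, the matrix $H^{-1}$ starts below $I/4$. Until it ceases to be below $I$, its increments lie between $0$ and $\gamma I$. By Lemma 4.1(c), their conditional means add up to at most $(C/\Lambda)I$. The matrix Chernoff inequality for adapted sequences (Tropp [2011]) shows that their sum has norm above $1/2$ with probability at most $d(2eC/\Lambda)^{1/(2\gamma)}$. This is negligible.

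Each update lowers $\ln\det H$ by at least $\gamma\operatorname{tr}\Delta/2$. The total decrease is at most $\ln\det B-\ln\det\Sigma=O(d\Lambda)$. By Lemma 4.1(b), the second runs therefore record $\tilde O(d)$ vectors in all, and Lemma 4.1(a) bounds their expected cost. Each first run has the same conditional expected cost as its partner. ∎

When $L$ and $N$ are of order $\sqrt d$, Theorem 4.2 gives points at $\tilde O(d^2)$ queries each, as if the body had been rounded.

## 5. Query Bounds for Pure Adaptive Search

We now reduce the search to drawing $\tilde O(\sqrt n)$ points from each of $\tilde O(\sqrt n)$ bodies. These bodies play the part of the temperatures in Kalai and Vempala [2006]. We visit them from the smallest to the largest.

First we arrange an explicit starting body. Apply the algorithm of Lee, Sidford and Vempala [2018] to the epigraph of $f$, truncated at height 3. With $\tilde O(n^2)$ queries it finds, with high probability, a feasible point of value at most $y_*+\varepsilon/4$. Multiplying this point by $1-\varepsilon/8$ gives the center $x_0$ of a ball of radius $\varepsilon/8$ inside $S(\bar y-\varepsilon/2)$. Replace $f$ by
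$$\max\{f(x),\ \bar y-\varepsilon/2+\varepsilon|x-x_0|/(4R)\}.$$
This leaves $S(y)$ unchanged for $y\ge\bar y$, so it does not affect the iterates. From now on $y_*=\bar y-\varepsilon/2$ is known, and $f$ is a known cone near $x_0$.

Put $p=\lceil n\Lambda^2\rceil$, $d=n+p$ and $\eta=1/(\Lambda\sqrt p)$. Define
$$g_j=\frac{\varepsilon^2}{32R}(1+\eta)^j,\qquad y_j=y_*+g_j,\qquad K_j=\{(x,t)\in S\times\mathbb R^p: f(x)+|t|\le y_j\}.$$
Stop at the first index $J$ with $y_J\ge p+1$, so that $J=\tilde O(\sqrt d)$. The bodies increase with $j$. The body $K_0$ can be sampled without queries, and it contains a known ball with center $z_0$ and inverse polynomial radius $r_0$.

The *level* of $(x,t)\in K_j$ is $u=y_j-|t|$. For a uniform point, $u$ has density proportional to
$$(y_j-u)_+^{p-1}V(u), \tag{7}$$
and given $u$, the point $x$ is uniform on $S(u)$.

**Lemma 5.1:** For polynomial $m\ge\Lambda^2$, one can turn $O(m)$ independent uniform points of $K_{j-1}$ into $m$ independent uniform points of $K_j$, within negligible total variation and without queries.

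**Proof:** The density (7) is strongly log-concave with parameter $(p-1)/g_j^2$. By (1), its mode $u_j$ satisfies $y_j-u_j\ge g_j(p-1)/(p-1+n)\ge3g_j/4$. Since $\ln V$ is concave, both $u_j$ and $y_j-u_j$ are nondecreasing in $j$. Hence $|u_j-u_{j-1}|\le\eta g_j$.

The levels in $K_{j-1}$ and $K_j$ therefore lie with high probability in one interval of length $Cg_j\sqrt{\Lambda/p}$. On this interval the logarithm of their density ratio has derivative $O(p\eta/g_j)$, so it varies by $O(\Lambda^{-1/2})$.

The ratio is proportional to the known function $\psi(u)=((y_j-u)/(y_{j-1}-u))^{p-1}$. Take the level $u'$ of one pilot point, and accept each further point with probability $\min\{1,\psi(u)/(2\psi(u'))\}$. For an accepted point, keep $x$ and rescale $t$ to length $y_j-u$. ∎

A *batch* from $K_j$ consists of $\lceil\Lambda^4\sqrt d\,\rceil$ independent pairs $(z,z')$ of independent uniform points. Let $\hat\Sigma$ be the average of $(z-z')(z-z')^T/2$ over the batch.

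**Lemma 5.2:** Independent batches from all of $K_0,\dots,K_J$ can be generated within negligible total variation. Apart from an event of negligible probability, the expected number of queries is $\tilde O(d^3)$.

**Proof:** We build an $\tilde O(\sqrt d)$-frame and an independent uniform point for each body in turn. Once we have these for $K_{j-1}$, Theorem 4.2 and Lemma 5.1 supply a batch from $K_j$ for $\tilde O(d^{5/2})$ queries. In each call to Theorem 4.2 we keep one output as the next starting point.

Begin with $B=r_0^2I$. At stage $j$, repeatedly draw a batch from $K_j$ and add its $\hat\Sigma$ to $B$. End the stage when a batch raises $\ln\det B$ by less than $\sqrt d/3$. By Lemma A.3, the covariance of $K_j$ is then at most $2B$ with high probability. The total increase in $\ln\det B$ is $O(d\Lambda)$. So the total number of batches is at most $J+1+O(\Lambda\sqrt d)=\tilde O(\sqrt d)$.

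At the end of stage $j$, let $c$ be the average of three points: $z_0$, the mean of the last batch, and the mean of all batches so far. All three lie in $K_j$. We claim that $(8B,c)$ is the required frame. Conditions (i) and (iii) are clear.

For (ii), fix $\nu$ and measure slacks in $K_j$. Let $h_i$ be the expected slack of a point in batch $i$. This slack is a nonnegative log-concave variable. With high probability, its average over the batch is at least $h_i/2$ and its maximum is at most $C\Lambda h_i$. The last batch gives $s_\nu(\bar x)\le6s_\nu(c)$. If $m$ batches have been drawn in all, then
$$(\nu^TB\nu)^{1/2}\le r_0+C\Lambda\sum_{i\le m}h_i\le C\Lambda m\,s_\nu(c).$$
By Fubini's theorem and Markov's inequality, with high probability these bounds fail only on a set of negligible $\sigma$-measure.

One more use of Lemma 5.1 gives the independent starting point in $K_j$. When all frames are built, draw a new batch from each body. ∎

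**Theorem 5.3:** For every program (P) and target $\bar y\in[y_*+\varepsilon,1]$, the sequence of iterates of pure adaptive search can be generated within total variation $\delta$. The expected number of queries is at most $n^3\,\mathrm{polylog}(nR/\varepsilon\delta)$.

**Proof:** Take the batches of Lemma 5.2. Define $\bar y=b_0<b_1<\dots<b_I\le1$ by $V(b_{i+1})=eV(b_i)$, stopping when $V(1)<eV(b_I)$. By (1), $I=O(n\Lambda)$. These numbers are used only in the analysis. Group the sampled points into *pools* according to whether their level lies in $[b_i,b_{i+1})$ or in $[1,\infty)$.

We first show that every pool is large. Fix $i<I$ and put $\beta=1/(b_{i+1}-b_i)\ge1$. By (1), $b_i-y_*\le n/\beta$. The spacing of the $y_j$ therefore provides a $j$ with $\beta(y_j-b_{i+1})=p+O(\sqrt p)$.

By concavity, $\ln V(u)$ is everywhere at most $\ln V(b_i)+\beta(u-b_i)+1$. On $[b_i,b_{i+1}]$ it is at least $\ln V(b_i)+\beta(u-b_i)$. Compare (7) with the gamma density of shape $p$ in the variable $\beta(y_j-u)$. The pool corresponds to a unit interval within $O(\sqrt p)$ of $p$, so it has probability at least $1/(C\sqrt p)$ under $K_j$.

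The top pool has probability at least $(1-1/y_J)^p\ge1/e$ under $K_J$. With high probability, then, every pool has at least $\Lambda^3$ members.

To draw from $S(y)$, examine the unused points of level at least $y$ in increasing order of level. Discard each one after examining it, and return the first with $f(x)\le y$. Given all the levels, the points are independent and uniform on their own level sets, and these sets contain $S(y)$. So the returned point is uniform on $S(y)$ given the past.

For every $y\ge\bar y$, the nearest pool lying wholly at or above $y$ has acceptance probability at least $e^{-2}$, and lower levels only do better. Each draw therefore examines $O(\Lambda)$ points with high probability. By the Poisson property, each pool is touched by $O(\Lambda)$ draws. Thus no pool is exhausted.

Bisection finds an upper estimate of $Y_k$ with negligible error, and by (1) using it changes the next draw negligibly. The stopping test is a single query.

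We have made polynomially many negligible changes of law and excluded polynomially many negligible events. Choose the constants so that their total is at most $\delta/2$. Abort if the number of queries exceeds $2/\delta$ times the bound obtained above. This adds at most $\delta/2$ to the error, and it keeps the unconditional expected cost at $\tilde O(n^3)$. ∎

The lower bound comes from a conical program, the same shape that Patel, Smith and Zabinsky identified as the worst case for the number of iterations.

We use Theorem 1.3 of Liu, Peng, Stepin and Tang [2026]. It concerns bodies $K\subset\mathbb R^n$ lying between the balls of radii $1$ and $R$ about the origin, for a suitable $R=n^{O(1)}$. The task is to find, with probability $2/3$, an affine image of $K$ whose covariance lies between $I/2$ and $2I$ and whose centroid has norm at most $1/2$. They show that this requires $\Omega(n^3/\log^2n)$ membership queries in worst case expectation.

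**Theorem 5.4:** Any algorithm that generates the iterates within total variation $1/10$ on all programs (P) needs $\Omega(n^3/\log^2n)$ queries in worst case expectation. This holds even when $R$ and $1/\varepsilon$ are at most $n^{O(1)}$.

**Proof:** Given such a body $K$, let $S$ be the ball of radius $R$, and let $f$ be the gauge of $K$ divided by $R$. Put $\bar y=\varepsilon=1/(nR)$. A query to this program is answered by at most one membership query to $K$.

For $y\le1/R$ we have $S(y)=RyK$. Once $Y_k\le1/R$, the points $X_{k+1}/(RY_k)$ are therefore independent and uniform on $K$. The number of these before stopping is Poisson with mean $n\ln n$. Each $Y_k$ can be found to sufficient accuracy with $O(\log n)$ queries. The empirical mean and covariance of the first $Cn$ points round $K$ with probability at least $0.9$ (Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2010]). So a simulation, followed by $O(n\log n)$ further queries, solves the rounding task. ∎

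## 6. Conclusion

For convex programs with polynomial aspect ratio and inverse polynomial accuracy, pure adaptive search has worst case complexity $\tilde\Theta(n^3)$ in level set queries. Each iteration in the linear bound thus costs $\tilde\Theta(n^2)$ queries.

The result has limits. The upper bound is for the whole search, which is prepared in advance. It does not cover a quasiconvex objective or nested regions revealed one at a time. Its logarithmic factors are large, and we have not optimized the arithmetic. The lower bound is for level set queries, and we do not claim it for an oracle that returns exact real values. Both bounds concern reproducing the search itself, since a nearly optimal point alone can be found with $\tilde O(n^2)$ queries.

## Appendix

The first lemma uses stochastic localization to control entropy, in the manner of Chen and Eldan [2022].

**Lemma A.1:** Let $\pi$ be log-concave with covariance at most $2I$. Suppose that $X$ has a warm law, that $D=D(X|\omega)$ is polynomial, and that $\rho_\omega$ is the law of $X$ given $\omega$. Then
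$$E\,W_2^2(\rho_\omega,\pi)\le C\Lambda^2D+\text{negligible}.$$

**Proof:** After an affine map we may assume that $\pi$ is isotropic. Let $O_t$ be $tX$ plus an independent standard Brownian motion. Let $\pi_t$ be the posterior computed from $O_t$ with prior $\pi$, and let $m_t$ and $A_t$ be its mean and covariance. Then $\pi_t$ is strongly log-concave with parameter $t$, so $A_t\preceq I/t$. Also $dm_t=A_t(dO_t-m_t\,dt)$ and $m_t\to X$.

When $X\sim\pi$ and $s\le1/(C\ln^2d)$, the probability that $\|A_t\|>2$ for some $t\le s$ is at most $e^{-1/(Cs)}$ (Klartag and Lehec [2025]). Take $s=1/(C\Lambda^2)$. The event is then negligible for a warm law as well.

Put $e_t=E[X|\omega,O_t]-m_t$. Let $D_t$ be the expected relative entropy of the law of $X$ given $(\omega,O_t)$ with respect to $\pi_t$. Girsanov's theorem and the chain rule give
$$D_t=\tfrac12E\int_t^\infty|e_r|^2dr .$$
The equation for $m_t$ gives $e_t=E[\int_t^\infty A_re_r\,dr\mid\omega,O_t]$. Outside the negligible event, $\int_0^\infty\|A_r\|^2dr\le4s+1/s\le2/s$. The event itself contributes negligibly, by Hölder's inequality and the polynomial moment bounds that follow from warmness. By the Cauchy–Schwarz inequality,
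$$E|e_t|^2\le(8/s)D_t+\text{negligible}\qquad(t\le s).$$
Integrating, $D_s\ge e^{-4}D-\text{negligible}$.

Draw $X'$ from $\pi_s$. This step preserves $\pi$, so $X'$ is as warm as $X$. By data processing,
$$D(X'|\omega)\le D-D_s\le(1-e^{-4})D+\text{negligible}.$$
Talagrand's inequality for $\pi_s$ shows that the conditional laws of $X$ and $X'$ given $\omega$ have expected squared $W_2$ distance at most $2D/s$.

Repeat this step $O(\Lambda)$ times. The root mean square distances sum to $C\sqrt{D/s}$ plus a negligible amount. The final law has negligible entropy and polynomial fourth moments, so its expected squared $W_2$ distance from $\pi$ is negligible. ∎

**Lemma A.2:** In the setting of Lemma 4.1, with high probability each of the following takes $\tilde O(1)$ queries throughout the run:

- reading $a\cdot z$ at a collision, for any $z$, with an error that is a negligible multiple of $|z|$;
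- drawing the next collision time within negligible total variation;
- drawing $\theta$ given $w$ within negligible total variation.

**Proof:** Bisection along a ray evaluates $G$ to any inverse polynomial accuracy with $O(\Lambda)$ queries. For the coordinate vectors $e_i$, put
$$F(x)=\sum_i\big[G(x+he_i)+G(x-he_i)-2G(x)\big].$$
By convexity, $0\le G(x+hz)-G(x)-h\,a\cdot z\le F(x)$ simultaneously for all $z$ with $\|z\|_1\le1$.

Along any line parallel to $e_i$, the $i$th term integrates to at most $2h^2\,\mathrm{Lip}(G)$. So the mean of $F$ over $2K$ is at most a polynomial multiple of $h^2$. Apart from a negligible part, the intensity of collision points is at most a polynomial multiple of the uniform law on $2K$. For a small enough inverse polynomial $h$, Markov's inequality shows that $F/h$ is negligible at every collision. This proves the first claim.

For the other two, suppose that a real random variable has a density of polynomial total variation, and that we can compute the variable to within $\zeta$. Add independent uniform noise of width $\sqrt\zeta$ to the computed value. The resulting law is within a polynomial multiple of $\sqrt\zeta$ of the desired one.

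The collision time is the last time at which the convex function $t\mapsto U(x+tv)$ equals its minimum over $t\ge0$ plus an independent exponential variable. Its density has polynomial variation, and one-dimensional convex search and bisection locate it.

The angle solves
$$(a\cdot w)\sin\theta-(a\cdot v)\cos\theta=r|a|.$$
The right side can be generated as $((a\cdot z_1)^2+(a\cdot z_2)^2)^{1/2}$ with independent standard Gaussian $z_1$ and $z_2$. With high probability the left side has derivative at least an inverse polynomial on $[0,\pi/2]$, and its first two derivatives are polynomial. So the angle also has a density of polynomial variation and can be computed accurately. ∎
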